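# Limits of K-CDFs: a Critical Dimension for Concentric Clusters and Sharp Orders for Nested Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-CDFs procedure of Liu, Li and Zhang is a tuning-free clustering method intended to handle linearly nonseparable clusters. We study how far this ability extends for concentric clusters, meaning clusters with a common center of symmetry. In the plane, a global optimum of the K-CDFs criterion is never concentric. This holds for every $K\ge 2$, every atomless distribution and every data set of at least 13 distinct points. In fact, some linear score always distinguishes two of the optimal clusters with an area under the ROC curve above 0.58. The dimension cannot be raised: in $\mathbb R^3$, two equally weighted concentric spheres with a large radius ratio form the unique optimum. We then consider atomless distributions on $\mathbb R^p$ and nested clusters, which are concentric and ordered by their spread in every direction. The largest number of nested clusters that can be optimal has exact order $p$. The largest number for which the population spectral relaxation can be exact has exact order $\sqrt p$.

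**Keywords:** K-CDFs; concentric clusters; impossibility theorem; spatial rank; spectral relaxation

## 1 Introduction

The clusters produced by K-means are separated by hyperplanes, so K-means cannot recover two concentric rings. This example is a standard motivation for kernel K-means (Schölkopf et al., 1998) and for spectral clustering. These methods can produce curved boundaries, but the user must supply a kernel and a bandwidth.

Liu et al. (2022a) introduced the K-CDFs to remove that choice. Their criterion, which comes from the nonparametric ANOVA of Liu et al. (2022b), averages a Cramér–von Mises distance over all one-dimensional projections. They list the detection of linearly nonseparable clusters and insensitivity to the dimension among its advantages. Their theory establishes convergence of a Lloyd-type algorithm and consistency of the estimated centers. It does not say which cluster shapes can optimize the criterion.

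We take up this question for concentric clusters. The obstruction that we find comes from the scale-free nature of the criterion. Every distribution with small atoms has a partition with substantial between-cluster variation, whether or not it contains any clusters. The variation between concentric clusters stays bounded, however widely they are separated. In the plane the first quantity always exceeds the second.

There are three main results.

(a) In the plane, no optimal clustering is concentric or close to concentric, provided that no point has mass above $1/13$. In $\mathbb R^3$, two equally weighted concentric spheres with a large radius ratio are recovered exactly from large samples.

(b) For atomless distributions on $\mathbb R^p$, an optimal nested clustering has at most $5p+1$ clusters. For every $2\le K\le p/250$, there is a mixture of $K$ concentric spheres that is recovered.

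(c) For atomless distributions, the population spectral relaxation can be exact for $K$ nested clusters only if $K\le 1+2\sqrt p$. It is exact for suitable concentric spheres when $K<\sqrt{p/12}$.

Section 2 treats the criterion itself. Section 3 treats its spectral relaxation and discusses earlier work. Section 4 gives examples, and Section 5 describes what remains open. The proofs are in the Supplementary material at the end of the paper.

## 2 Methodology

Let $P$ be a probability distribution on $\mathbb R^p$, which may be an empirical distribution. Let $X,Z\sim P$ and let $\beta$ be uniform on $\mathbb S^{p-1}$, all independent. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of the space $\mathcal H$ of square-integrable functions of $(\beta,Z)$. Throughout, $K\ge2$.

### 2.1 The K-CDFs criterion

A *clustering* is a decomposition $P=\sum_{k=1}^K w_kP_k$ into distributions $P_k$ with weights $w_k>0$. Equivalently, a point $x$ receives label $k$ with some probability $a_k(x)$. The clustering is a *partition* if each $a_k$ is an indicator. Expectation under $P_k$ is denoted by $E_k$.

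With $\operatorname{sgn}0=0$, define $\psi(x)\in\mathcal H$ and the centers by

$$
\psi(x)(\beta,z)=\tfrac12\operatorname{sgn}\{\beta^T(x-z)\},\qquad c_k=E_k\psi(X),\qquad c=E\psi(X).
$$

The within-cluster and between-cluster variations are

$$
S_W=\sum_k w_kE_k\|\psi(X)-c_k\|^2,\qquad S_B=\sum_k w_k\|c_k-c\|^2 .
$$

Their sum does not depend on the clustering. A clustering with $K$ clusters is *optimal* if no clustering with at most $K$ clusters has a larger $S_B$. Uniqueness is understood up to relabeling and null sets.

This is the criterion of Liu et al. (2022a). Indeed, if $P$ is the empirical distribution of distinct points $x_1,\dots,x_n$, then for almost every $\beta$,

$$
I(\beta^Tx_i\le\beta^Tx_j)=\tfrac12-\psi(x_i)(\beta,x_j)+\tfrac12I(i=j).
$$

The middle term is odd in $\beta$ and the other two are constant in $\beta$. Hence their between-cluster variation equals $2\pi\{S_B+(K-1)/(4n^2)\}$ for every partition into $K$ nonempty sets. Assigning each point to its nearest center does not decrease $S_B$, and neither does refining a partition. The global solutions of their problem (7) are therefore exactly the optimal partitions.

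If $P$ is atomless, then $\beta^TX$ has a continuous CDF for almost every $\beta$, and $2\pi S_B$ is the population version of their between-cluster variation. In this case

$$
\|\psi(x)-\psi(y)\|^2=\pi^{-1}E\,\angle(x-Z,\,y-Z). \tag{1}
$$

### 2.2 K-CDFs for planar data

For independent $X_k\sim P_k$ and $X_l\sim P_l$, put

$$
A_{kl}(\beta)=\Pr(\beta^TX_k<\beta^TX_l)+\tfrac12\Pr(\beta^TX_k=\beta^TX_l),
$$

$$
h=\max_{k<l}\big[E_\beta\{A_{kl}(\beta)-\tfrac12\}^2\big]^{1/2}.
$$

Here $A_{kl}(\beta)$ is the area under the ROC curve of the linear score $\beta^Tx$. Thus $h$ measures how well linear scores tell the clusters apart.

A clustering is *concentric* if there is a point $o$ such that $X_k-o$ and $o-X_k$ have the same distribution for every $k$. Then $X_k-X_l$ is symmetric about zero, so $h=0$.

The first lemma limits the variation that can be explained when $h$ is small.

**Lemma 1.** *In any dimension, every clustering with $K$ clusters satisfies*

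$$
S_B\le\frac12\Big(1-\frac1K\Big)\Big(\frac1{12}+h^2\Big).
$$

The second gives an amount that can always be explained in the plane.

**Lemma 2.** *Let $p=2$, and suppose that no point has mass above $\delta$, where $0\le\delta\le1/13$. Then some clustering with at most $K$ clusters satisfies*

$$
S_B\ge\frac2{\pi^2}\Big(\frac K\pi\sin\frac\pi K\Big)^2r_\delta^2,\qquad r_\delta=\sqrt{\tfrac73(1-\delta^2)}-1 .
$$

Comparing the two bounds gives our first main result.

**Theorem 1.** *Let $p=2$ and $K\ge2$, and suppose that no point has mass above $1/13$. Then every optimal clustering has $h>0.08$. In particular, it is not concentric, and $A_{kl}(\beta)>0.58$ for some $k$, $l$ and $\beta$.*

Theorem 1 covers every atomless distribution and every data set of $n\ge13$ distinct points. It does not restrict the weights, shapes, tails or separation of the clusters.

The theorem also excludes approximate recovery. Changing each $P_k$ by at most $\varepsilon$ in total variation changes $h$ by at most $2\varepsilon$. An optimal clustering therefore differs from any concentric one by more than $0.04$ in some cluster. For a sample from an atomless concentric mixture, the true labels have $h\to0$ in probability, because the variance of each Mann–Whitney statistic tends to zero. The proportion of points misclassified by the global solution is thus bounded away from zero in probability.

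### 2.3 K-CDFs for data in higher dimensions

For $L>1$, let $P_{p,K,L}$ be the equally weighted mixture of the uniform distributions on the spheres $\{x\in\mathbb R^p:|x|=L^i\}$, $i=1,\dots,K$. We say that the K-CDFs *recover* $P_{p,K,L}$ if both of the following hold:

- The partition into spheres is the unique optimal clustering of $P_{p,K,L}$.
- For an i.i.d. sample, almost surely for all large $n$, the partition by spheres is the unique global solution of the sample problem.

**Theorem 2.** *The K-CDFs recover $P_{3,2,L}$ for all sufficiently large $L$.*

By (1), the population criterion is unchanged by an isometric embedding into a larger space. Theorems 1 and 2 therefore identify a critical dimension: some atomless distribution on $\mathbb R^p$ has an optimal concentric clustering if and only if $p\ge3$.

We next ask how many clusters can be recovered. A concentric clustering is *nested* if its clusters can be ordered so that

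$$
\Pr\{|\beta^T(X_1-o)|\le t\}\ge\cdots\ge\Pr\{|\beta^T(X_K-o)|\le t\}
$$

for every unit vector $\beta$ and every $t\ge0$. Disjoint spherically symmetric shells about $o$ are nested. So are the dilations of any one centrally symmetric distribution.

**Theorem 3.** **(i)** *If $P$ is atomless on $\mathbb R^p$, then every optimal nested clustering has $K\le5p+1$.*

**(ii)** *If $p\ge250K$, then the K-CDFs recover $P_{p,K,L}$ for all sufficiently large $L$.*

The linear order in part (i) therefore cannot be improved.

## 3 Spectral relaxation for concentric clusters

### 3.1 Limits of the relaxation

With unit weights, the population form of the relaxed problem (13) of Liu et al. (2022a) is

$$
\max\ \sum_{j=1}^{K-1}\|E f_j(X)\psi(X)\|^2\quad\text{subject to}\quad Ef_j=0,\quad Ef_if_j=I(i=j). \tag{2}
$$

It is solved by leading eigenfunctions of the operator $T$ on $L^2(P)$ with kernel $\langle\psi(x)-c,\psi(y)-c\rangle$. For $K=2$, their rounding schemes threshold one leading eigenfunction.

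**Theorem 4.** *Let $P$ be atomless on $\mathbb R^2$, with a clustering that is concentric about the origin. Then every leading eigenfunction $f$ of $T$ is odd. Consequently, for every $t$, one of the sets $\{f\le t\}$ and $\{f>t\}$ contains at least half of every cluster.*

We call the relaxation *exact* for a partition if (2) has a solution consisting of functions that are constant on each cluster.

**Theorem 5.** **(i)** *If $P$ is atomless on $\mathbb R^p$ and the relaxation is exact for a nested partition, then $K\le1+2\sqrt p$.*

**(ii)** *If $p>12K^2$ and $L$ is sufficiently large, then every solution of (2) for $P_{p,K,L}$ is constant on each sphere.*

Thus $K$ nested clusters need a dimension of order $K$ to be optimal, and a dimension of order $K^2$ for the relaxation to be exact.

### 3.2 Related works

Several positive results for concentric clusters are known with other kernels. Ling and Strohmer (2020) prove that a semidefinite relaxation of graph cuts recovers two concentric circles with a suitable bandwidth. Amini and Razaee (2021) analyze kernel spectral clustering of noisy nested spheres in high dimensions. Theorem 1 shows that the K-CDFs criterion can have no guarantee like the first of these.

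The closest negative result that we know is due to Vankadara et al. (2021), who construct nonparametric mixtures that kernel K-means fails to recover. Theorem 1 is of a different type, since it constrains the optimum for every planar distribution with small atoms. We are not aware of an earlier critical dimension for the K-CDFs, or of an earlier bound on the number of nested clusters that they can recover.

Several ingredients of the proofs are known.

- Formula (1) is the angular distance of Kim et al. (2020), based on Escanciano (2006).
- Lemma 4.1 of Kim et al. (2020) bounds the Cramér–von Mises distance from below in terms of $A_{kl}$. Our Lemma 1 goes in the opposite direction and rests on a classical inequality for the Mann–Whitney variance; see Birnbaum and Klose (1957).
- We use the spatial ranks of Möttönen and Oja (1995), the random sector rounding of Goemans and Williamson (2004), and the merging cost of Ward (1963).
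- Nestedness is the peakedness order of Birnbaum (1948), imposed on each projection.
- The passage to samples uses a compactness argument in the style of Pollard (1981).

## 4 Examples

The following examples are consequences of the analysis and involve no simulation.

**Example 1.** *Consider, in the plane, concentric rings with any radii and weights, or segments that cross at their midpoints, or the XOR model*

$$
P_1=\tfrac12N\{(a,a),I_2\}+\tfrac12N\{(-a,-a),I_2\},\qquad P_2=\tfrac12N\{(a,-a),I_2\}+\tfrac12N\{(-a,a),I_2\}.
$$

Each of these clusterings is concentric, so Theorem 1 keeps the optimum away from it. Symmetric weights do not help. The population weighted criterion of Liu et al. (2022a) is the unweighted criterion of the reweighted distribution, and a weight function symmetric about $o$ keeps the clusters concentric.

For uniform distributions on concentric circles, the true partition is nevertheless a fixed point of the population Lloyd iteration, by (A5) below. A search that escapes local optima will therefore leave the correct answer.

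**Example 2.** *Consider $P_{3,2,L}$ with $L$ large.*

The two spheres are the unique optimum by Theorem 2. As $L\to\infty$, the Rayleigh quotient of $T$ at their centered indicator tends to $5/240$. The function equal to $x_1/|x|$ on the inner sphere and $2x_1/|x|$ on the outer sphere has limiting quotient $7/240$, by (A9) below. The relaxation is therefore not exact, although the criterion itself succeeds.

## 5 Discussion

The ability of the K-CDFs to find concentric clusters depends on the dimension. For atomless distributions it is absent in the plane, first appears in dimension three, and extends to order $p$ nested clusters in dimension $p$. The limits in Theorems 1 and 3 belong to the criterion, so better optimization cannot remove them.

Our results concern global optima and the population relaxation. They do not describe all local optima of the Lloyd-type algorithm, and Theorem 1 does not exclude nonseparable shapes with $h>0.08$. The numerical constants have not been optimized, and the required radius ratio $L$ has not been quantified. We do not know whether a bound linear in $p$ holds for concentric clusterings that are not nested.

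## Supplementary material

### A.1 Preliminaries

Let $s(x)=x/|x|$, with $s(0)=0$, and let $R(x)=Es(x-Z)$ be the spatial rank. Then $|R|\le1$ and $ER(X)=0$. If $P$ is symmetric about the origin, then $R$ is odd.

Put $m_p=E|\beta_1|$ and $\kappa_p=pm_p^2/4$. We have $m_2=2/\pi$ and $\kappa_2=2/\pi^2$. For a standard normal vector $G$, the relation $E|G_1|=m_pE|G|\le m_p\sqrt p$ gives $m_p^2\ge2/(\pi p)$.

The functions $\sqrt p\,\beta_1,\dots,\sqrt p\,\beta_p$ are orthonormal, and $E_\beta\{\beta\operatorname{sgn}(\beta^Tx)\}=m_ps(x)$. Bessel's inequality in $\beta$, followed by Jensen's inequality in $Z$, gives for $f\in L^2(P)$

$$
\|Ef(X)\psi(X)\|^2\ge\kappa_pE_Z\big|E_Xf(X)s(X-Z)\big|^2\ge\kappa_p|Ef(X)R(X)|^2 . \tag{A1}
$$

We need two elementary facts about spatial ranks.

**Lemma A.1.** *Suppose that no point has mass above $\delta$.*

*(i) $E|R(X)|^2\ge(1-\delta^2)/3$.*

*(ii) There are a point $o$ and a vector field $v$ with $|v|\le1$ and $Ev(X)=0$ such that, for every $z$,*

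$$
E\{v(X)^Ts(X-z)\}+v(z)^TR(z)\ge1-\delta I(z=o). \tag{A2}
$$

*In particular, $E|R(X)|\ge(1-\delta^2)/2$.*

*Proof.* (i) For three independent points from $P$, sum the terms $s(X_i-X_j)^Ts(X_i-X_l)$ over the three choices of the vertex $i$. The sum has mean $3E|R|^2$.

If the points are distinct, they form a possibly degenerate triangle with angles $\theta_i$, and the sum is $\sum_i\cos\theta_i=1+4\prod_i\sin(\theta_i/2)\ge1$. If exactly two points coincide, the sum is $1$. If all three coincide, it is $0$, and this has probability at most $\delta^2$.

(ii) Let $o$ minimize the convex coercive function $y\mapsto E(|X-y|-|X|)$, and translate so that $o=0$. The first-order condition is $|Es(X)|\le P(\{0\})$. We can therefore take $v(x)=s(x)$ for $x\ne0$ and choose $v(0)$ in the unit ball so that $Ev=0$. For all $x$ and $z$,

$$
\{v(x)-v(z)\}^T(x-z)=(|x|+|z|)\{1-v(x)^Tv(z)\}.
$$

Since $|x-z|\le|x|+|z|$, it follows that

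$$
\{v(x)-v(z)\}^Ts(x-z)\ge1-v(x)^Tv(z)-I(x=z=0),
$$

the case $x=z$ being immediate. Averaging over $x$ gives (A2). Averaging (A2) over $z$ gives $2E(v^TR)\ge1-\delta^2$. ∎

### A.2 Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* Fix $\beta$, and let $F$ be the CDF of $Y=\beta^TX$. Break ties by setting

$$
U=F(Y-)+V\{F(Y)-F(Y-)\},
$$

where $V$ is uniform on $[0,1]$ and independent of $X$ and its label. Then $U$ is uniform. Its conditional CDF $G_k$ given label $k$ is continuous, and $\sum_kw_kG_k(u)=u$.

For independent copies, this transformation almost surely preserves strict order, and it resolves a tie in either direction with probability $1/2$. Hence

$$
c_k(\beta,X)=E\{\tfrac12-G_k(U)\mid X\},\qquad A_{kl}(\beta)=\int G_k\,dG_l .
$$

By Jensen's inequality and $\int G_k^2\,dG_k=1/3$,

$$
\sum_kw_kE_Z\{c_k(\beta,Z)-c(\beta,Z)\}^2\le\sum_kw_k\int_0^1G_k^2\,du-\frac13=\sum_{k<l}w_kw_l\Big(\tau_{kl}-\frac23\Big),
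$$

where $\tau_{kl}=\int G_k^2\,dG_l+\int G_l^2\,dG_k$.

Take independent $U_k,U_k'\sim G_k$ and $U_l,U_l'\sim G_l$. If $I(U_k<U_l)$ and $I(U_k'<U_l')$ differ, then one of them differs from $I(U_k'<U_l)$. Taking probabilities gives

$$
2A_{kl}(1-A_{kl})\le2\int G_k(1-G_k)\,dG_l+2\int G_l(1-G_l)\,dG_k=2(1-\tau_{kl}).
$$

Thus $\tau_{kl}-2/3\le1/12+(A_{kl}-1/2)^2$. Average over $\beta$ and use $\sum_{k<l}w_kw_l\le(1-1/K)/2$. ∎

*Proof of Lemma 2.* Put $b_K=(K/\pi)\sin(\pi/K)$. For a vector field $v$ with $|v|\le1$, define

$$
J(v)=E_Z\Big(E_X\big[\{v(X)-Ev\}^Ts(X-Z)\big]\Big)^2 .
$$

We first show that some clustering has $S_B\ge\kappa_2b_K^2J(v)$.

Let $V$ be a random unit vector with $E(V\mid X)=v(X)$, the pair $(X,V)$ being independent of $Z$. Given an angle $\theta$, round $V$ to the nearest of the $K$ unit vectors with arguments $\theta+2\pi k/K$. Use the result $V_\theta$ as the cluster label. By (A1) and the Cauchy–Schwarz inequality, this clustering satisfies

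$$
\begin{aligned}
S_B&\ge\kappa_2E_Z\sum_kw_k\big|E_ks(X-Z)-E_Xs(X-Z)\big|^2\\
&\ge\kappa_2E_Z\Big(E\big[(V_\theta-EV_\theta)^Ts(X-Z)\mid Z\big]\Big)^2 .
\end{aligned}
$$

For uniform $\theta$, the rounding angle is uniform on $[-\pi/K,\pi/K]$, so $E_\theta V_\theta=b_KV$. By Jensen's inequality, the average of $S_B$ over $\theta$ is at least $\kappa_2b_K^2J(v)$. This proves the first claim.

It remains to find $v$ with $J(v)\ge r_\delta^2$. Let $r=E|R(X)|$. If $r\ge r_\delta$, take $v=s(R)$. Jensen's inequality and $ER=0$ give $J(v)\ge r^2\ge r_\delta^2$.

If $r<r_\delta$, take the field of Lemma A.1(ii), and let $\omega(z)=E\{v(X)^Ts(X-z)\}$. By (A2),

$$
\omega(z)\ge1-|R(z)|-\delta I(z=o).
$$

Since $0\le1-|R|\le1$, this implies $\omega(z)^2\ge\{1-|R(z)|\}^2-2\delta I(z=o)$. Lemma A.1(i) now gives

$$
J(v)=E\omega(Z)^2\ge1-2r+\frac{1-\delta^2}3-2\delta^2=r_\delta^2+2(r_\delta-r)\ge r_\delta^2 .\qquad∎
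$$

*Proof of Theorem 1.* We have $b_2^2=4/\pi^2$, $b_3^2=27/(4\pi^2)$, and $b_K^2\ge b_4^2=8/\pi^2$ for $K\ge4$. So $b_K^2\ge(8/\pi^2)(1-1/K)$ for all $K\ge2$. For an optimal clustering, Lemmas 1 and 2 with $\delta=1/13$ yield

$$
\frac1{12}+h^2\ge\frac{32}{\pi^4}\Big(\frac{14\sqrt2}{13}-1\Big)^2>0.0898>\frac1{12}+0.08^2 .
$$

The last assertion of the theorem follows from $A_{kl}(-\beta)=1-A_{kl}(\beta)$. ∎

### A.3 Proofs of Theorems 3(i), 4 and 5(i)

In this section $P$ is atomless and the common center is the origin. Merging clusters $k$ and $l$ decreases $S_B$ by

$$
M_{kl}=\frac{w_kw_l}{w_k+w_l}\|c_k-c_l\|^2 .
$$

By symmetry, for almost every $\beta$,

$$
c_k(\beta,z)=-\tfrac12\operatorname{sgn}(\beta^Tz)\Pr(|\beta^TX_k|\le|\beta^Tz|).
$$

For a nested clustering this is monotone in $k$ and varies by at most $1/2$. Hence $\sum_{k<K}\|c_{k+1}-c_k\|^2\le1/4$. Also,

$$
\sum_{k<K}\frac{w_kw_{k+1}}{w_k+w_{k+1}}\le\sum_{k<K}\frac{w_k+w_{k+1}}4\le\frac12 .
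$$

The Cauchy–Schwarz inequality gives $\sum_{k<K}M_{k,k+1}^{1/2}\le8^{-1/2}$. Every nested clustering therefore satisfies

$$
\min_{k\ne l}M_{kl}\le\frac1{8(K-1)^2}. \tag{A3}
$$

*Proof of Theorem 3(i).* For each $j$, averaging over directions gives a unit vector $e_j$ with $E_j|e_j^TR|\ge m_pE_j|R|$. The function $\sigma_j=\operatorname{sgn}(e_j^TR)$ is odd, so $E_j\sigma_j=0$.

Split $P_j$ into the two equally weighted distributions $(1\pm\sigma_j)P_j$. Their centers are $c_j\pm y_j$, where $y_j=E_j\sigma_j\psi$. The split increases $S_B$ by $g_j=w_j\|y_j\|^2$. By (A1), Jensen's inequality and Lemma A.1(ii),

$$
\sum_jg_j\ge\kappa_pm_p^2\sum_jw_j(E_j|R|)^2\ge\frac{\kappa_pm_p^2}4\ge\frac1{4\pi^2p}.
$$

We claim that optimality forces $g_j\le M_{kl}$ for all $j$ and all $k\ne l$. If $j\notin\{k,l\}$, this follows by splitting $j$ and merging $k$ with $l$.

If $j=k$, split $k$ and merge one of its halves with $l$. Neither choice of half may increase $S_B$. Averaging the two resulting inequalities gives

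$$
w_k\|y_k\|^2\le\frac{w_kw_l}{w_k+2w_l}\big(\|c_k-c_l\|^2+\|y_k\|^2\big),
$$

which rearranges to $g_k\le M_{kl}$. The case $j=l$ is the same.

Combining the claim with (A3) gives $1/(4\pi^2pK)\le1/\{8(K-1)^2\}$. Hence

$$
K-2<(K-1)^2/K\le\pi^2p/2<5p.\qquad∎
$$

For the next two proofs, let $e$ be a leading unit eigenvector of $E(RR^T)$, with eigenvalue $\lambda$. Lemma A.1(i) gives $\lambda\ge1/(3p)$. The odd function $g=e^TR$ has $Eg^2=\lambda$ and $E(gR)=\lambda e$. By (A1),

$$
\frac{\|Eg\psi\|^2}{Eg^2}\ge\kappa_p\lambda\ge\frac{m_p^2}{12}. \tag{A4}
$$

*Proof of Theorem 4.* By (A4), the largest eigenvalue of $T$ is at least $1/(3\pi^2)$.

Let $f$ be even with mean zero. Fix a direction $\beta$ for which the CDF $F_\beta$ of $\beta^TX$ is continuous. Put $U=F_\beta(\beta^TX)$ and $H_\beta(u)=E\{f(X)I(U\le u)\}$. Then

$$
H_\beta(0)=H_\beta(1/2)=H_\beta(1)=0,\qquad H_\beta'(u)=E(f\mid U=u).
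$$

Wirtinger's inequality on $[0,1/2]$ and on $[1/2,1]$ gives

$$
\|Ef\psi\|^2=E_\beta\int_0^1H_\beta^2\,du\le\frac1{4\pi^2}E_\beta\int_0^1(H_\beta')^2\,du\le\frac{Ef^2}{4\pi^2}.
$$

So no even function is a leading eigenfunction. Since $T$ commutes with the reflection $x\mapsto-x$, the even part of a leading eigenfunction must vanish.

An odd function has a symmetric distribution under every $P_k$. The required set is $\{f\le t\}$ if $t\ge0$ and $\{f>t\}$ if $t<0$. ∎

*Proof of Theorem 5(i).* A solution of (2) that is constant on clusters spans the space $\mathcal F$ of all mean-zero functions constant on clusters. The objective is the same for every orthonormal basis of $\mathcal F$.

The function $a_k/w_k-a_l/w_l\in\mathcal F$ has Rayleigh quotient $M_{kl}$, and after normalization it belongs to such a basis. The odd function $g$ in (A4) has mean zero on each cluster, so after normalization it can replace that basis element. Optimality in (2) therefore gives $M_{kl}\ge m_p^2/12\ge1/(6\pi p)$ for all $k\ne l$. By (A3), $(K-1)^2\le3\pi p/4<4p$. ∎

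### A.4 Mixtures of concentric spheres

Let $p\ge3$. Identify the support of $P_{p,K,L}$ with $\Omega=\{1,\dots,K\}\times\mathbb S^{p-1}$ through $(i,u)\mapsto L^iu$. Write $\psi_L$ for the feature map and $E_u$ for the uniform average over the sphere. Define a limiting feature map by

$$
\psi_\infty(i,u)(\beta,l,z)=\begin{cases}\tfrac12\operatorname{sgn}(\beta^Tu),&l<i,\\ \tfrac12\operatorname{sgn}\{\beta^T(u-z)\},&l=i,\\ -\tfrac12\operatorname{sgn}(\beta^Tz),&l>i.\end{cases}
$$

In the three cases, the vector $L^iu-L^lz$ makes an angle of at most $\arcsin(1/L)$ with $u$, $u-z$ and $-z$ respectively. Hence $\sup_\Omega\|\psi_L-\psi_\infty\|^2\le\pi^{-1}\arcsin(1/L)\to0$. All these maps are continuous, by dominated convergence.

For $1<L\le\infty$, put $c_i^*=E_u\psi_L(i,u)$ and $\eta_i(u)=\psi_L(i,u)-c_i^*$. By rotation invariance, $\langle\psi_L(i,u),c_j^*\rangle$ does not depend on $u$. Therefore

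$$
\langle\eta_i(u),c_j^*\rangle=0,\qquad \|\psi_L(i,u)-c_j^*\|^2=\|\eta_i(u)\|^2+\|c_i^*-c_j^*\|^2 . \tag{A5}
$$

The same argument applies for $p=2$, with arbitrary radii and weights.

Now let $L=\infty$, and put $V=E_u\operatorname{sgn}\{\beta^T(z-u)\}$. As a function of $(\beta,z)$, this is uniform on $[-1,1]$. The value of $c_i^*(\beta,l,z)$ is $0$, $-V/2$ or $-\operatorname{sgn}(V)/2$ according as $l<i$, $l=i$ or $l>i$. Since $EV^2=E(1-|V|)^2=1/3$, we obtain for $i\ne j$

$$
\|c_i^*-c_j^*\|^2=\frac1K\Big(\frac1{12}+\frac{|i-j|-1}4+\frac1{12}\Big)=\frac{3|i-j|-1}{12K}\ge\frac{|i-j|}{6K}. \tag{A6}
$$

The next lemma reduces recovery to the case $L=\infty$. A *model* is a distribution $Q$ on $\Omega$ together with a bounded measurable map $\varphi$ into a separable Hilbert space. Centers and $S_W$ are defined as in Section 2.1, and we put $\rho(x,y)=\|\varphi(x)-\varphi(y)\|^2$. Call a model *strict* if the partition into spheres is its unique optimal clustering and each point of $\Omega$ is strictly closest to the center of its own sphere.

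**Lemma A.2.** *Let $(Q,\varphi)$ be strict, with $\varphi$ continuous. If models $(Q_m,\varphi_m)$ satisfy $Q_m\to Q$ weakly and $\rho_m\to\rho$ uniformly, then they are strict for all large $m$.*

*Proof.* For a clustering $Q=\sum_kw_kQ^k$ with centers $c_k$,

$$
S_W=\frac12\sum_kw_k\iint\rho\,dQ^kdQ^k,
$$

$$
\|\varphi(x)-c_k\|^2=\int\rho(x,y)\,dQ^k(y)-\frac12\iint\rho\,dQ^kdQ^k .
$$

Consider clusterings of $Q_m$ whose $K$ component measures converge weakly, allowing zero measures. The first formula shows that $S_W$ converges.

If the limit is the partition into spheres, the second formula shows that the distances to the centers converge uniformly on the compact set $\Omega$. For large $m$, each point is then strictly closest to the center bearing the label of its sphere. In particular, this holds for the partition of $Q_m$ into spheres.

Suppose that, for infinitely many $m$, a different clustering with at most $K$ clusters has $S_W$ no larger than the partition into spheres. A subsequence of these clusterings converges weakly. Its limit is optimal for $Q$, so it is the partition into spheres. For large $m$ in the subsequence, reassigning points to their nearest centers then produces the partition into spheres and strictly decreases $S_W$. This is a contradiction. ∎

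Suppose that the partition into spheres is uniquely optimal for $L=\infty$. That model is then strict by (A5) and (A6). By Lemma A.2, so is the model for each large finite $L$.

Fix such an $L$, and let $P_n$ be the empirical distribution of a sample from $P=P_{p,K,L}$. For fixed $\beta$, $x$ and $y$, the function $z\mapsto\{\psi(x)(\beta,z)-\psi(y)(\beta,z)\}^2$ is zero or a convex combination of indicators of slabs. Hence

$$
\sup|\rho_n-\rho|\le\sup_{C\text{ a slab}}|P_n(C)-P(C)|\to0\quad\text{almost surely},
$$

by the Vapnik–Chervonenkis theorem. A second application of Lemma A.2 gives recovery from samples.

For Theorems 2 and 3(ii), it therefore suffices to prove unique optimality when $L=\infty$.

We use the following standard facts about spherical harmonics (Dai and Xu, 2013, Chapter 1).

- The harmonics of degree $j$ form a space of dimension $N_j$. We have $N_1=p$, and $N_j\ge N_2\ge p^2/2$ for $j\ge2$.
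- An orthonormal basis $\{Y_{jr}\}_r$ of this space satisfies $\sum_rY_{jr}(u)^2=N_j$.
- A kernel $k(u^Tu')$ acts on this space as a scalar (the Funk–Hecke formula). For $p=3$ the scalar is $\frac12\int_{-1}^1k(t)\ell_j(t)\,dt$, where $\ell_j$ is the Legendre polynomial.

Below, $\|\cdot\|_q$ denotes the $L^q$ norm under $E_u$.

**Lemma A.3.** *For $1<L\le\infty$ and square-integrable $f$,*

$$
\|E_uf(u)\eta_i(u)\|^2\le\frac{\|f\|_2^2}{4p},\qquad \|E_uf(u)\eta_i(u)\|^2\le\frac{1.6}p\|f\|_{4/3}^2 . \tag{A7}
$$

*Proof.* The kernel $\langle\eta_i(u),\eta_i(u')\rangle$ depends only on $u^Tu'$. Hence the coefficients $\xi_{jr}=E_uY_{jr}\eta_i$ are mutually orthogonal in $\mathcal H$, and $\lambda_j=\|\xi_{jr}\|^2$ does not depend on $r$. We have $\lambda_0=0$ and $\sum_jN_j\lambda_j=E_u\|\eta_i\|^2\le1/4$.

For a unit vector $\zeta\in\mathcal H$, let $g(u)=\langle\zeta,\eta_i(u)\rangle$. Bessel's inequality gives $\|g\|_2^2\le\max_j\lambda_j\le1/(4p)$. The first bound follows by duality.

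Write $g=g_1+g_2$, where $g_1$ is the part of degree one. Since $g_1$ is linear,

$$
\|g_1\|_4^4\le3\|g_1\|_2^4\le\frac3{16p^2}.
$$

The remainder satisfies $\|g_2\|_2^2\le\max_{j\ge2}\lambda_j\le1/(2p^2)$. It also satisfies $g_2^2\le\sum_{j\ge2}N_j\lambda_j\le1/4$ almost everywhere. Thus $\|g_2\|_4^4\le2/(16p^2)$, and

$$
\|g\|_4^2\le\frac{(3^{1/4}+2^{1/4})^2}{4p}<\frac{1.6}p .
$$

Hölder's inequality gives the second bound. ∎

### A.5 Proof of Theorem 2

Let $p=3$, $K=2$ and $L=\infty$. By (A6), $\|c_1^*-c_2^*\|^2=1/12$, so the partition into spheres has $S_B=1/48$.

For any clustering with two clusters, put $\sigma=a_1-a_2\in[-1,1]$. Let $\sigma_i$ be its restriction to sphere $i$, and set

$$
\mu_i=E_u\sigma_i,\qquad\bar\mu=(\mu_1+\mu_2)/2,\qquad\nu_i=1-\mu_i^2 .
$$

By (A5),

$$
(1-\bar\mu^2)S_B=\|E\sigma(\psi_\infty-c)\|^2=\frac1{48}\Big(\frac{\mu_1-\mu_2}2\Big)^2+\frac{\mathcal A}8,
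$$

where $\mathcal A=2\|E_u\sigma_1\eta_1+E_u\sigma_2\eta_2\|^2$. Consequently,

$$
(1-\bar\mu^2)\Big(S_B-\frac1{48}\Big)=\frac18\Big(\mathcal A-\frac{\nu_1+\nu_2}{12}\Big). \tag{A8}
$$

Let $\sigma_{ij}$ be the component of $\sigma_i$ of degree $j$. The kernel $I(\beta^Tu>t)$ acts in degree $j\ge1$ as the scalar

$$
\gamma_j(t)=\frac12\int_t^1\ell_j=\frac{\ell_{j-1}(t)-\ell_{j+1}(t)}{2(2j+1)}.
$$

In $\mathbb R^3$, the variable $t=\beta^Tz$ is uniform on $[-1,1]$ and independent of $\beta$. Adding the contributions from $l=1$ and $l=2$ in the definition of $\psi_\infty$ gives

$$
\mathcal A=\sum_{j\ge1}E_t\Big\{\|\gamma_j(t)\sigma_{1j}+\gamma_j(0)\sigma_{2j}\|_2^2+\gamma_j(t)^2\|\sigma_{2j}\|_2^2\Big\}.
$$

This identity holds for any square-integrable $\sigma_1$ and $\sigma_2$. Since $\gamma_1(t)=(1-t^2)/4$, the term with $j=1$ is

$$
\frac1{30}\|\sigma_{11}\|_2^2+\frac1{12}E_u(\sigma_{11}\sigma_{21})+\Big(\frac1{30}+\frac1{16}\Big)\|\sigma_{21}\|_2^2 . \tag{A9}
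$$

For $j\ge2$, orthogonality of the Legendre polynomials gives

$$
E_t\gamma_j=0,\qquad E_t\gamma_j^2=\frac1{2(2j-1)(2j+1)(2j+3)}.
$$

Moreover, $\gamma_j(0)=0$ for even $j$, and $\gamma_3(0)^2=1/256$. Parseval's identity $\sum_{j\ge1}(2j+1)\gamma_j(0)^2=1/4$ leaves $9/256$ for the terms with $j\ge5$, so $\gamma_j(0)^2<1/256$ for those $j$.

Both $1/210$ and $1/630+1/256$ are less than $1/180$. Each term of $\mathcal A$ with $j\ge2$ is therefore at most $(\|\sigma_{1j}\|_2^2+\|\sigma_{2j}\|_2^2)/180$.

Since $|\sigma_i|\le1$, we have $\sum_{j\ge1}\|\sigma_{ij}\|_2^2\le\nu_i$. For any unit vector $e$, we also have

$$
E_u(\sigma_i\,e^Tu)=E_u\{\sigma_i(e^Tu+\mu_i)\}-\mu_i^2\le E_t|t+\mu_i|-\mu_i^2=\nu_i/2 .
$$

Hence $\|\sigma_{i1}\|_2^2=3|E_u(\sigma_iu)|^2\le3\nu_i^2/4$. Combining these bounds,

$$
\begin{aligned}
\mathcal A&\le\frac{\nu_1+\nu_2}{180}+\frac1{36}\|\sigma_{11}\|_2^2+\frac1{12}\|\sigma_{11}\|_2\|\sigma_{21}\|_2+\frac{13}{144}\|\sigma_{21}\|_2^2\\
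&\le\frac{\nu_1+\nu_2}{180}+\frac{4\nu_1^2+12\nu_1\nu_2+13\nu_2^2}{192}\\
&\le\Big(\frac1{180}+\frac{29}{384}\Big)(\nu_1+\nu_2).
\end{aligned}
$$

The last step uses $\nu_i^2\le\nu_i$ and $12\nu_1\nu_2\le\frac{21}2\nu_1+\frac32\nu_2$.

The final constant is less than $0.082<1/12$. By (A8), $S_B<1/48$ unless $\nu_1=\nu_2=0$. In that case each sphere lies in one cluster, so the clustering is the partition into spheres. Section A.4 completes the proof. ∎

### A.6 Proofs of Theorems 3(ii) and 5(ii)

*Proof of Theorem 3(ii).* Let $L=\infty$, and let $S_B^*$ be the value of the partition into spheres. Consider any clustering with at most $K$ clusters, padded with empty clusters if necessary. Put $q_{ik}=E_ua_k(i,u)$ and $q_k=\sum_iq_{ik}=Kw_k$.

By (A5) and the ANOVA identity for the points $c_i^*$,

$$
S_B-S_B^*=-\sum_k\frac{\sum_{i,j}q_{ik}q_{jk}\|c_i^*-c_j^*\|^2}{2Kq_k}+\sum_k\frac{\|\sum_iE_ua_k(i,u)\eta_i(u)\|^2}{Kq_k}, \tag{A10}
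$$

where terms with $q_k=0$ are omitted.

For each $k$, choose $i_k$ to minimize $j\mapsto\sum_iq_{ik}|i-j|$. Define

$$
d_k=\sum_iq_{ik}|i-i_k|,\qquad t_k=\sum_{i\ne i_k}q_{ik},\qquad \epsilon_k=1-q_{i_kk},\qquad D=\sum_kd_k .
$$

Clearly $t_k\le d_k$. Since $\sum_kq_k=K$, we have $\sum_k\epsilon_k=\sum_kt_k\le D$. By (A6) and the choice of $i_k$, the first sum in (A10) is at least $D/(12K^2)$.

For the second sum, let $y_{ik}=\min(q_{ik},1-q_{ik})$. Apply the second bound in (A7) to both $a_k$ and $1-a_k$, and recall that $E_u\eta_i=0$. This gives

$$
\|E_ua_k(i,u)\eta_i(u)\|\le(1.6/p)^{1/2}\,y_{ik}^{3/4}.
$$

We claim that

$$
\frac1{q_k}\Big(\sum_iy_{ik}^{3/4}\Big)^2\le7\epsilon_k+6d_k . \tag{A11}
$$

For the term $i=i_k$, we have $y_{i_kk}^{3/2}\le2q_{i_kk}(1-q_{i_kk})\le2q_k\epsilon_k$.

The other terms vanish if $t_k=0$. Otherwise put $r=d_k/t_k$. Hölder's inequality, used as in the usual proof of Carlson's inequality, gives

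$$
\sum_{i\ne i_k}q_{ik}^{3/4}\le\Big\{\sum_{i\ne i_k}q_{ik}(|i-i_k|+r)\Big\}^{3/4}\Big\{2\sum_{m\ge1}(m+r)^{-3}\Big\}^{1/4}\le(2d_k)^{3/4}r^{-1/2}.
$$

The square of the right side is at most $3t_k\sqrt{d_k}$. The left side of (A11) is therefore at most $4\epsilon_k+6(t_k/q_k)\sqrt{d_k}$.

Since $q_k=1-\epsilon_k+t_k$ and $\epsilon_k^2\le\epsilon_k$, we have $t_k\le(t_k+\epsilon_k)q_k$. Together with $t_k\le q_k$, this yields

$$
\frac{t_k}{q_k}\sqrt{d_k}\le\frac12\Big(\frac{t_k}{q_k}+d_k\Big)\le d_k+\frac{\epsilon_k}2,
$$

which proves (A11).

The right sides of (A11) sum to at most $13D$. Thus (A10) gives

$$
S_B-S_B^*\le-D\Big(\frac1{12K^2}-\frac{20.8}{pK}\Big).
$$

For $p\ge250K$, this is negative unless $D=0$. If $D=0$, then $t_k=\epsilon_k=0$ for all $k$, so each cluster is exactly one sphere. Section A.4 completes the proof. ∎

*Proof of Theorem 5(ii).* The mean-zero functions on $\Omega$ are the orthogonal sum of two spaces. The first, $\mathcal F$, consists of those constant on each sphere and has dimension $K-1$. The second, $\mathcal G$, consists of those with mean zero on each sphere. By (A5), both are invariant under $T$ for every $L$.

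For $f\in\mathcal G$, the first bound in (A7) and convexity give $\|Ef\psi_L\|^2\le Ef^2/(4p)$.

Let $f\in\mathcal F$ take the values $f_1,\dots,f_K$, and put $F_i=f_1+\dots+f_i$. Then $F_K=0$, $\sum_if_i^2\le4\sum_iF_i^2$, and $-\frac12\sum_{i,j}f_if_j|i-j|=\sum_iF_i^2$. By (A6),

$$
\begin{aligned}
\|Ef\psi_\infty\|^2&=-\frac1{2K^2}\sum_{i,j}f_if_j\|c_i^*-c_j^*\|^2\\
&=\frac1{12K^3}\Big(3\sum_iF_i^2-\frac12\sum_if_i^2\Big)\ge\frac{Ef^2}{48K^2}.
\end{aligned}
$$

If $p>12K^2$, then $1/(48K^2)>1/(4p)$. Since $\psi_L\to\psi_\infty$ uniformly, for large $L$ every eigenvalue of $T$ on $\mathcal F$ exceeds every eigenvalue on $\mathcal G$. Every solution of (2) therefore spans $\mathcal F$. ∎
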